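\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\G}{{\cal G}}
\newcommand{\X}{{\cal X}}
\newcommand{\A}{{\cal A}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\VU}{V_{\rm U}}
\newcommand{\VOT}{V_{\rm OT}}
\newcommand{\bc}{\beta_{\rm c}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the Trade-off Between Primal and Dual Estimation of Partition Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
A partition function can be estimated by sampling either a normal factor graph (NFG) or its dual. We compare the two choices at all temperatures, for every ferromagnetic model on a connected graph with spins in an abelian group of order $q$. Under uniform sampling, the primal variance $V$ increases with each coupling, the dual variance $V'$ decreases, and $(1+V)(1+V')\ge q^{d}$, where $d$ is the largest distance between two spanning trees. This constant is optimal for every graph and every group, and equals $q^{N-1}$ on the $N$-site torus. If the local functions and their Fourier transforms are only assumed non-negative, the bound becomes $q^{2d/3}$, and the factor $2/3$ is optimal. For the Potts model on the torus, we find the order of $\log(1+V)$ and $\log(1+V')$ at every temperature, and show that on tori of even side the two variances cross exponentially close to the self-dual point.
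\end{abstract}

\section{Introduction}

Many quantities in statistical physics, inference and coding are normalizing constants of Boltzmann distributions. Consider $N$ spins with values in a finite set $\X$ of size $q$, and assign an energy $E(\xi)$ to each $\xi\in\X^N$. At inverse temperature $\beta$, the probability of $\xi$ is
\[
p_{\rm B}(\xi):=\frac{e^{-\beta E(\xi)}}{Z},\qquad Z:=\sum_{\xi\in\X^N}e^{-\beta E(\xi)} .
\]
The partition function $Z$ has exponentially many terms, and so it is often estimated from samples. Two basic methods are uniform sampling and the Ogata--Tanemura (OT) method \cite{OT,PG}. Molkaraie and Loeliger \cite{ML} found experimentally that, for the Ising model at low temperature, both work better on the dual normal factor graph (NFG) \cite{NFG} than on the primal one.

Our starting point is the explanation given by Al-Bashabsheh and Mao \cite[Propositions~1 and~2]{AM}. They bound the variances of both estimators for the Potts model on the two-dimensional torus, and the bounds favour the primal NFG for very small $\beta$ and the dual NFG for very large $\beta$. They suggest, without proof, that the cause is a general duality between nearly uniform and nearly concentrated distributions, which should hold whenever both NFGs have non-negative local functions. The closest later analyses known to us are those of Molkaraie \cite{Mol} and of Molkaraie and G\'omez \cite[Appendix~A]{MG}. For uniform sampling of the two-dimensional Ising model, they obtain the primal growth rate of the variance from Onsager's solution, and non-matching upper and lower bounds on the dual rate. It is observed in \cite{Mol} that both estimators appear inefficient near criticality.

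In this paper, we turn the suggested duality into a sharp inequality. Let $\VU$ and $\VU'$ be the normalized variances of the uniform estimator on the primal and dual NFGs. Our main result (Proposition~\ref{prop:main}) is that every ferromagnetic model, on any connected graph and over any finite abelian group, satisfies
\begin{equation}\label{eq:main}
(1+\VU)(1+\VU')\ \ge\ q^{d},\qquad d:=\max_{T,T'}|T\setminus T'|,
\end{equation}
where $T$ and $T'$ range over spanning trees. On no graph can $q^d$ be increased. We also show that the two variances are monotone in opposite directions, so that a single temperature separates the range where the primal NFG is better from the range where the dual is. These results hold at every finite size, and cover the Potts and clock models with arbitrary non-negative couplings. The main tools are the correlation inequalities of Ginibre \cite{Gin} and of Messager, Miracle-Sole and Pfister \cite{MMP}.

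Section~\ref{sec:prelim} describes the models, their NFGs and the estimators. Section~\ref{sec:conv} proves the monotonicity and (\ref{eq:main}). Section~\ref{sec:potts} returns to the Potts model of \cite{AM}, gives bounds of matching order for both estimators, and locates the crossing temperatures. Section~\ref{sec:conclude} treats all models with non-negative primal and dual local functions. There we prove the concentration statement suggested in \cite{AM}, find the optimal substitute for (\ref{eq:main}), and give a trade-off for the number of samples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

The spins sit on a connected graph with vertices $1,\dots,N$, $N\ge2$, and edge set $\A$. Parallel edges are allowed, each edge has a fixed orientation, and we assume that there is at least one cycle. The \emph{torus} is the $L\times L$ periodic square lattice, with $L\geq 3$, $N=L^2$ and $|\A|=2N$.

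The alphabet $\X$ is an abelian group of order $q\ge2$. We index its characters as $\chi_b$, $b\in\X$, so that $\chi_b(a)=\chi_a(b)$; for $\Z_q$, one takes $\chi_b(a)=e^{2\pi i ab/q}$. The energy is
\[
E(\xi):=-\sum_{e=(j,k)\in\A}g_e(\xi_j-\xi_k).
\]
The local function of the edge $e$ is $\kappa_e:=e^{\beta g_e}$, with Fourier transform $\widehat\kappa_e(b):=\sum_a\kappa_e(a)\chi_b(a)$. The model is \emph{ferromagnetic} if
\begin{equation}\label{eq:ferro}
\kappa_e(a)\ \propto\ \exp\Big(\sum_{b\in\X}J_{e,b}\,{\rm Re}\,\chi_b(a)\Big)
\end{equation}
with \emph{couplings} $J_{e,b}\ge0$. One example is the Potts model, where $g(0)=1$ and $g(a)=-1$ for $a\neq0$, that is, $g=-1+\frac2q\sum_b\chi_b$. Another is the clock model on $\Z_q$, where $g(a)=\cos(2\pi a/q)$.

More generally, a family of non-zero functions $\kappa_e$ is a \emph{doubly non-negative} model if $\kappa_e\ge0$ and $\widehat\kappa_e\ge0$ for all $e$. Then $\kappa_e$ and $\widehat\kappa_e$ are even, and positive at $0$. Expanding the exponential in (\ref{eq:ferro}) shows that ferromagnetic models are doubly non-negative.

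The number $d$ in (\ref{eq:main}) was studied by Kishi and Kajitani \cite{KK}. Let $r(R)$ be the size of a largest forest in $R\subseteq\A$. The matroid union theorem \cite{Oxley} states that a largest union of two forests has $\min_R\,(2r(R)+|\A\setminus R|)$ edges. Hence
\begin{equation}\label{eq:union}
d=\min_{R\subseteq\A}\big(2r(R)+|\A\setminus R|\big)-(N-1).
\end{equation}
Every cut of the torus has at least four edges. So if $R$ leaves $k\ge2$ components, then $r(R)=N-k$ and $|\A\setminus R|\ge2k$. It follows that $d=N-1$, that is, the torus has two edge-disjoint spanning trees.

\subsection{The Primal and Dual NFGs}

The indicator functions of the primal NFG $\G$ force the arguments of the $\kappa_e$ to be spin differences. Its valid configurations, taken modulo a common shift of all spins, thus form the group
\[
C:=\big\{(\xi_j-\xi_k)_{(j,k)\in\A}:\xi\in\X^N\big\}\subseteq\X^\A,\qquad |C|=q^{N-1}.
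\]
Write $\chi_y(x):=\prod_e\chi_{y_e}(x_e)$. The valid configurations of the dual NFG $\G'$ form the group $C^\perp:=\{y:\chi_y(x)=1\text{ for all }x\in C\}$, which consists of the $q^{|\A|-N+1}$ flows on the graph \cite{NFG,AV}. Put
\[
f(x):=\prod_e\kappa_e(x_e),\quad \widehat f(y):=\prod_e\widehat\kappa_e(y_e),\quad
Z_\G:=\sum_{x\in C}f(x),\quad Z_{\G'}:=\sum_{y\in C^\perp}\widehat f(y).
\]
Then $Z=qZ_\G$. The distributions of the two NFGs are $p:=f/Z_\G$ on $C$ and $p':=\widehat f/Z_{\G'}$ on $C^\perp$. Orthogonality of characters gives
\begin{equation}\label{eq:poisson}
\sum_{y\in C^\perp}\widehat f(y)\chi_y(-s)=|C^\perp|\sum_{x\in C}f(x+s),\qquad s\in\X^\A .
\end{equation}
The case $s=0$ is the duality theorem $Z_{\G'}=|C^\perp|Z_\G$.

An element of $C$ may be chosen freely on a spanning tree and is then determined. The same holds for $C^\perp$ and the complement of a spanning tree. Call a set of edges \emph{free} if it is a forest whose complement contains a spanning tree. The coordinates in a free set are therefore independent and uniform, both for a uniform element of $C$ and for a uniform element of $C^\perp$. Throughout, we fix a free set $I=T\setminus T'$ of size $d$, and write $f=f_If_{\bar I}$, where the factors collect the edges in $I$ and in $\bar I:=\A\setminus I$.

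\subsection{The Estimators and Their Variances}

The uniform estimator uses samples $Y_1,\dots,Y_M$ that are uniform on $C$, and the OT estimator uses samples from $p$. They are
\[
Z^{\rm U}:=\frac{|C|}{M}\sum_{i=1}^Mf(Y_i),\qquad
Z^{\rm OT}:=|C|\Big(\frac1M\sum_{i=1}^M\frac1{f(Y_i)}\Big)^{-1}.
\]
Let $\Ex$ denote the uniform average over $C$, and let $w:=f/\Ex[f]=|C|\,p$. Define
\begin{equation}\label{eq:V}
\VU:=\Ex[w^2]-1,\qquad \VOT:=\Ex[1/w]-1 .
\end{equation}
For independent samples and positive $f$, the ratios $Z^{\rm U}/Z_\G$ and $Z_\G/Z^{\rm OT}$ have mean one and variances $\VU/M$ and $\VOT/M$. The numbers in (\ref{eq:V}) are also the limits of $M\,{\rm Var}[\log Z^{\rm U}]$ and $M\,{\rm Var}[\log Z^{\rm OT}]$, which are the quantities bounded in \cite{AM}. (Sampling spins rather than their differences does not change them.) Replacing $(C,f)$ by $(C^\perp,\widehat f\,)$ defines the dual estimators, together with $w'$, $\VU'$ and $\VOT'$. Rescaling a local function changes none of the four variances.

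\section{Behaviour of the Estimators on Ferromagnetic Models}\label{sec:conv}

We begin by expressing the variances through correlations. For $s,t\in\X^\A$, let
\[
Z(s,t):=\sum_{x\in C}f(x+s)\chi_t(x),\qquad
\sigma(t):=\frac{Z(0,t)}{Z_\G},\qquad \mu(s):=\frac{Z(s,0)}{Z_\G}.
\]
In physical terms, $\sigma$ and $\mu$ are the order and disorder correlations. The $\sigma(t)$ are the Fourier coefficients of $p$, and by (\ref{eq:poisson}) the $\mu(s)$ are those of $p'$. Parseval's identity on $C$ and on $C^\perp$ gives
\begin{equation}\label{eq:parseval}
1+\VU=\sum_{t\in\X^\A/C^\perp}|\sigma(t)|^2,\qquad
1+\VU'=\sum_{s\in\X^\A/C}\mu(s)^2,
\end{equation}
where the sums run over coset representatives.

Part (b) of the next lemma is Ginibre's inequality \cite{Gin}. Part (a) is the finite-group form of the inequality proved for plane rotators in \cite{MMP}. We include the duplication argument of those papers, arranged so that no division by two in the group is needed.

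\begin{lemma}\label{lem:corr}
Let $K$ be a finite abelian group, let $\theta_0,\dots,\theta_m:K\to\R/2\pi\Z$ be homomorphisms, and let $J_1,\dots,J_m\ge0$. For $\phi\in\R^m$, let $\av{\cdot}_\phi$ denote expectation under the distribution on $K$ proportional to $\exp\sum_{j=1}^mJ_j\cos(\theta_j(x)+\phi_j)$. Then
\begin{itemize}
\item[(a)] $|\av{e^{i\theta_0}}_\phi|\le\av{\cos\theta_0}_0=\av{e^{i\theta_0}}_0$ for every $\phi$;
\item[(b)] $\av{\cos\theta_0}_0$ is non-decreasing in each $J_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\phi_0\in\R$. For $x,x'\in K$ and $0\le j\le m$, let
\[
D_j^\pm:=\cos\theta_j(x)\pm\cos(\theta_j(x')+\phi_j).
\]
We claim that every finite product of such factors has a non-negative average over $K^2$. If $u,v,z$ are independent and uniform on $K$, then $(x,x')=(u-v,\,u+v+z)$ is uniform on $K^2$. Fix $z$, and choose real numbers $\alpha_j$ with $2\alpha_j=\theta_j(z)+\phi_j$ modulo $2\pi$. Then
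\begin{align*}
D_j^+&=2\cos(\theta_j(u)+\alpha_j)\cos(\theta_j(v)+\alpha_j),\\
D_j^-&=2\sin(\theta_j(u)+\alpha_j)\sin(\theta_j(v)+\alpha_j).
\end{align*}
Any product of these has the form $P(u)P(v)$ with $P$ real. Its average over $u$ and $v$ is a square, which proves the claim.

The difference $\av{\cos\theta_0}_0-\av{\cos(\theta_0+\phi_0)}_\phi$ is a positive multiple of $\sum_{x,x'}D_0^-\exp(\sum_{k\ge1}J_kD_k^+)$. Expanding the exponential shows that it is non-negative. Maximizing over $\phi_0$ gives the inequality in (a), and the symmetry $x\mapsto-x$ gives the equality.

For (b), set all phases to zero. The derivative in $J_j$ is the covariance of $\cos\theta_0$ and $\cos\theta_j$. This is a positive multiple of $\sum_{x,x'}D_0^-D_j^-\exp(\sum_{k\ge1}J_kD_k^+)\ge0$.
\end{proof}

We apply the lemma with $K=C$, indices $j=(e,b)$, and $e^{i\theta_j(x)}=\chi_b(x_e)$. The weight $f(x+s)$ then corresponds to the phases $\phi(s)$ given by $e^{i\phi_j(s)}=\chi_b(s_e)$, and the weight $1/f(x)$ corresponds to $\phi=(\pi,\dots,\pi)$.

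\begin{proposition}\label{prop:mono}
For a ferromagnetic model, $\VU$ and $\VOT$ are non-decreasing in each coupling, and $\VU'$ is non-increasing in each coupling.

Suppose further that $\kappa_e=e^{\beta g_e}$, where each $g_e$ is fixed and attains its maximum only at $0$. Then, as $\beta$ goes from $0$ to $\infty$, $\VU$ increases strictly from $0$ to $|C|-1$ and $\VU'$ decreases strictly from $|C^\perp|-1$ to $0$. In particular, they are equal at exactly one value $\beta_{\rm U}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:corr}, each $\sigma(t)=\av{\chi_t}_0$ is non-negative and non-decreasing in $J_j$. By part (a),
\[
\frac{\partial\log\mu(s)}{\partial J_j}=\av{\cos(\theta_j+\phi_j(s))}_{\phi(s)}-\av{\cos\theta_j}_0\le0 .
\]
The monotonicity of $\VU$ and $\VU'$ now follows from (\ref{eq:parseval}). Since $1+\VOT=\Ex[f]\,\Ex[1/f]$, part (a) also gives
\[
\frac{\partial\log(1+\VOT)}{\partial J_j}=\av{\cos\theta_j}_0-\av{\cos\theta_j}_{(\pi,\dots,\pi)}\ge0 .
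\]

In the second statement, the couplings are proportional to $\beta$. At $\beta=0$, $p$ is uniform and $p'$ is the point mass at $0$. As $\beta\to\infty$, $\kappa_e/\kappa_e(0)$ tends to the indicator of $0$, so $p$ tends to the point mass at $0$ and $p'$ to the uniform distribution. This gives the end values. Both variances are real-analytic in $\beta$, monotone and non-constant, and hence strictly monotone.
\end{proof}

The proof of the first statement used only that $C$ is a subgroup of $\X^\A$. In Section~\ref{sec:potts} we also apply it to $C^\perp$. We now come to the main result.

\begin{proposition}\label{prop:main}
Every ferromagnetic model satisfies
\[
(1+\VU)(1+\VU')\ \ge\ q^{d}.
\]
For every graph and every group $\X$, the infimum of the left-hand side over ferromagnetic models equals $q^d$, and is approached by Potts models with edge-dependent couplings.
\end{proposition}
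\begin{proof}
We have $Z(s,t)/Z(s,0)=\av{\chi_t}_{\phi(s)}$. So Lemma~\ref{lem:corr}(a) bounds a mixed correlation by the product of its two parts:
\begin{equation}\label{eq:mixed}
|Z(s,t)|\le Z_\G\,\mu(s)\,\sigma(t).
\end{equation}
Write $\|f\|^2:=\sum_{x\in\X^\A}f(x)^2$. Parseval's identity, applied on each coset of $C$, gives
\[
\sum_{s\in\X^\A/C}\ \sum_{t\in\X^\A/C^\perp}|Z(s,t)|^2
=\sum_{s\in\X^\A/C}|C|\sum_{x\in C}f(x+s)^2=|C|\,\|f\|^2 .
\]
Squaring (\ref{eq:mixed}), summing over $s$ and $t$, and using (\ref{eq:parseval}), we obtain
\begin{equation}\label{eq:overlap}
(1+\VU)(1+\VU')\ge\frac{|C|\,\|f\|^2}{Z_\G^2}.
\end{equation}
On $C$, the map $x\mapsto x_I$ takes each value in $\X^I$ exactly $|C|q^{-d}$ times, and the map $x\mapsto x_{\bar I}$ is injective. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
Z_\G^2\le\Big(\sum_{C}f_I^2\Big)\Big(\sum_{C}f_{\bar I}^2\Big)
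\le|C|q^{-d}\Big(\sum_{\X^I}f_I^2\Big)\Big(\sum_{\X^{\bar I}}f_{\bar I}^2\Big)=|C|q^{-d}\|f\|^2 .
\end{equation}
Together, (\ref{eq:overlap}) and (\ref{eq:cs}) prove the inequality.

For the second statement, let $R$ attain the minimum in (\ref{eq:union}). Use the Potts interaction on $R$, set $g_e=0$ elsewhere, and let $\beta\to\infty$. Then $p$ tends to the uniform distribution on the $q^{N-1-r(R)}$ elements of $C$ that vanish on $R$. Likewise, $p'$ tends to the uniform distribution on the $q^{|R|-r(R)}$ flows supported on $R$. Hence
\[
1+\VU\to q^{r(R)},\qquad 1+\VU'\to q^{r(R)+|\A\setminus R|-(N-1)},
\]
and the product of the limits is $q^d$.
\end{proof}

The step (\ref{eq:cs}) bounds the overlap of a code with a product function. Such overlaps are known in quantum information through the geometric entanglement of CSS states \cite{Orus}, and Dartois and Z\'emor \cite{DZ} determine them exactly by matroid intersection. The new step is (\ref{eq:overlap}), which relates this overlap to the two variances.

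On the torus, Proposition~\ref{prop:main} reads $(1+\VU)(1+\VU')\ge q^{N-1}$. By Proposition~\ref{prop:mono}, the homogeneous Potts and clock models approach equality as $\beta\to\infty$. Since always $1+\VU\le q^{N-1}$ and $1+\VU'\le q^{N+1}$, a bounded variance on one NFG forces the variance on the other to have the largest possible order, $q^N$. Moreover, at $\beta=\beta_{\rm U}$ both variances are at least $q^{(N-1)/2}-1$. So choosing the better NFG at each temperature cannot avoid an exponentially large variance.

\section{The Potts Model on the Torus}\label{sec:potts}

We now consider the model of \cite{AM}, with the Potts interaction $g$ on every edge of the torus. For $\beta>0$, define $\beta^*>0$ by
\[
(e^{2\beta}-1)(e^{2\beta^*}-1)=q .
\]
The map $\beta\mapsto\beta^*$ is a decreasing involution with fixed point $\bc:=\frac12\log(1+\sqrt q)$. The transform $\widehat\kappa$ equals $e^\beta+(q-1)e^{-\beta}$ at $0$ and $e^\beta-e^{-\beta}$ elsewhere, so it is proportional to $e^{\beta^*g}$.

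Let $H(x):=\sum_eg(x_e)$. Each NFG then carries a weight proportional to $e^{\lambda H}$ on a group $K$ of order $q^n$, where
\[
(K,n,\lambda)=(C,N-1,\beta)\ \text{ for }\G,\qquad (K,n,\lambda)=(C^\perp,N+1,\beta^*)\ \text{ for }\G'.
\]
Write $\Ex_K$ for the uniform average over $K$, and put $\Lambda_K(\lambda):=\log\Ex_K[e^{\lambda(H-\Ex_KH)}]$. This function is non-negative and convex. Let $\ell_{\rm U}$ and $\ell_{\rm OT}$ denote $\log(1+V)$ for the two estimators on the NFG in question. By (\ref{eq:V}),
\begin{equation}\label{eq:Lambda}
\ell_{\rm U}=\Lambda_K(2\lambda)-2\Lambda_K(\lambda),\qquad \ell_{\rm OT}=\Lambda_K(\lambda)+\Lambda_K(-\lambda).
\end{equation}

\begin{proposition}\label{prop:bounds}
On either NFG, for all $\beta>0$ and $L\ge3$,
\begin{align*}
n\log\Big(1+(q-1)\Big(\frac{e^{2\lambda}-1}{e^{2\lambda}+q-1}\Big)^2\Big)&\le\ell_{\rm U}\le\min\{12N\lambda^2,\ n\log q\},\\
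n\log\Big(1+\frac{4(q-1)}{q^2}\sinh^2\lambda\Big)&\le\ell_{\rm OT}\le\min\{6N\lambda^2,\ 4N\lambda\}.
\end{align*}
\end{proposition}
\begin{proof}
There are $n$ edges on which $K$ projects bijectively onto $\X^n$. Set the couplings of all other edges to zero. By Proposition~\ref{prop:mono}, applied to $K$, this does not increase $\ell_{\rm U}$ or $\ell_{\rm OT}$. What remains is a model of $n$ independent edges, and evaluating (\ref{eq:V}) for a single edge gives the lower bounds.

For the upper bounds, partition $\A$ into two spanning trees $\A_1,\A_2$ and a set $\A_3$ of two edges. All three sets are free. By Hoeffding's lemma, a centred variable $X$ with range of length $2$ satisfies $\Ex[e^{uX}]\le e^{u^2/2}$. H\"older's inequality with three equal exponents therefore gives
\[
\Lambda_K(\lambda)\le\frac13\sum_{k=1}^3|\A_k|\frac{(3\lambda)^2}{2}=3N\lambda^2\qquad(\lambda\in\R).
\]
With (\ref{eq:Lambda}) and $\Lambda_K\ge0$, this yields the two quadratic bounds. The other two hold because the squares of a probability vector sum to at most one, and because $|H|\le2N$.
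\end{proof}

In each line, the ratio of the two bounds is at most a constant depending only on $q$. Thus, uniformly in $N$ and $\beta$,
\[
\ell_{\rm U}=\Theta\big(N\min\{\lambda^2,1\}\big),\qquad \ell_{\rm OT}=\Theta\big(N\min\{\lambda^2,\lambda\}\big).
\]
Since $\beta^*\sim\frac q2e^{-2\beta}$ for large $\beta$, the primal variances tend to zero as $N\to\infty$ if and only if $N\beta^2\to0$, and the dual variances do so if and only if $Ne^{-4\beta}\to0$. In comparison, the upper bounds of \cite{AM} tend to zero only when $N\beta\to0$ and $Ne^{-2\beta}\to0$, respectively.

Locating the crossing points requires a finer comparison. For real $\lambda$, let
\[
\tau(\lambda):=\sum_{y\in C^\perp}e^{\lambda H(y)}\Big/\sum_{x\in C}e^{\lambda H(x)} .
\]
The next proof starts from the usual Kramers--Wannier duality on the torus; see \cite{AV} for its NFG form.

\begin{lemma}\label{lem:tau}
Let $L\ge4$ be even. Then $1<\tau(\lambda)\le q^2$ for all real $\lambda$, and $\tau(\bc)=q$. Moreover, there is $c_1=c_1(q)>0$ such that $\tau(2\bc)\le1+e^{-c_1L}$ for all large $L$.
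\end{lemma}
\begin{proof}
Let $F\subseteq\X^\A$ be the group of words whose signed sum around every face is zero. Turning each edge by a right angle maps the torus to its dual lattice, which is again the torus. This maps $C^\perp$ onto $F$ and preserves $H$. A word in $F$ has the same sum $a$ along every row and the same sum $a'$ along every column, and it lies in $C$ exactly when $a=a'=0$. So $F$ consists of $q^2$ cosets of $C$. The coset $(a,a')$ is represented by the word equal to $a$ on the horizontal wrap-around edges, to $a'$ on the vertical ones, and to $0$ elsewhere. If $Z_{a,a'}>0$ denotes the sum of $e^{\lambda H}$ over this coset, then $\tau=\sum_{a,a'}Z_{a,a'}/Z_{0,0}>1$.

For a row of spins $\xi\in\X^L$, let $G_a(\xi)$ be the sum of $g$ over its edges, with $a$ added to the argument on the wrap-around edge. The transfer matrix
\[
S_a(\xi,\xi'):=\exp\Big(\frac\lambda2G_a(\xi)+\lambda\sum_{k=1}^Lg(\xi_k-\xi_k')+\frac\lambda2G_a(\xi')\Big)
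\]
is real and symmetric. We have $qZ_{a,a'}={\rm tr}(S_a^LP)$, where the permutation matrix $P$ shifts all spins of a row by $a'$. As $L$ is even, $S_a^L$ is positive semidefinite, so ${\rm tr}(S_a^LP)\le{\rm tr}(S_a^L)$. Hence $Z_{a,a'}\le Z_{a,0}=Z_{0,a}\le Z_{0,0}$, and $\tau\le q^2$.

At $\beta=\bc$ we have $\widehat\kappa=\sqrt q\,\kappa$, and so $\widehat f=q^Nf$. The duality theorem $Z_{\G'}=q^{N+1}Z_\G$ then gives $\tau(\bc)=q$.

For the last statement we use the random-cluster expansion \cite{FK}. Write $e^{2\bc g(a)}=e^{-2\bc}(1+v[a=0])$, where $v=q+2\sqrt q$. For $\omega\subseteq\A$, let $F(\omega)$ and $C(\omega)$ be the subgroups of words that vanish on $\omega$. Expanding the product over edges shows that $\tau(2\bc)$ is the mean of $|F(\omega)|/|C(\omega)|\in[1,q^2]$, when $\omega$ has probability proportional to $v^{|\omega|}|C(\omega)|$.

Adding an edge to $\omega$ divides $|C(\omega)|$ by $1$ or $q$. So, given all other edges, an edge is missing from $\omega$ with probability at most
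\[
\frac q{q+v}=\frac1{2+2/\sqrt q}<\frac12 .
\]
Draw the missing edges on the dual lattice. They are stochastically dominated by independent bond percolation with this parameter. For bond percolation on $\Z^2$ with parameter below $1/2$, the probability that the origin is connected to distance $m$ decays exponentially in $m$ \cite{Kes}. Apply this to the box of radius $m=L/2-1$ around each of the $N$ dual vertices. Outside an event of probability exponentially small in $L$, every component of missing edges lies in the interior of such a box, and so avoids some row and some column of the torus.

In that case, restrict a word of $F(\omega)$ to one component. The restriction lies in $F$, since the missing edges around a face all belong to the same component. It has $a=a'=0$, so it lies in $C$. Summing over components gives $F(\omega)=C(\omega)$, and the bound follows.
\end{proof}

\begin{proposition}\label{prop:cross}
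Let $L\ge4$ be even. For either estimator and every $\beta>0$,
\begin{equation}\label{eq:reflect}
\big|\log(1+V'(\beta))-\log(1+V(\beta^*))\big|\le4\log q .
\end{equation}
Each estimator has a unique crossing point, $\beta_{\rm U}$ or $\beta_{\rm OT}$, with $V<V'$ below it and $V>V'$ above it. There are $c,c'>0$, depending only on $q$, such that for all large even $L$,
\[
0<\beta_{\rm U}-\bc\le e^{-cL},\qquad \frac cN\le\bc-\beta_{\rm OT}\le\frac{c'}N .
\]
\end{proposition}
\begin{proof}
From (\ref{eq:V}) and $|C^\perp|=q^2|C|$,
\begin{equation}\label{eq:ratios}
\frac{1+\VU'(\beta)}{1+\VU(\beta^*)}=\frac{q^2\tau(2\beta^*)}{\tau(\beta^*)^2},\qquad
\frac{1+\VOT'(\beta)}{1+\VOT(\beta^*)}=\frac{\tau(\beta^*)\tau(-\beta^*)}{q^4}.
\end{equation}
Lemma~\ref{lem:tau} now gives (\ref{eq:reflect}).

Let $\Delta(\beta):=\log(1+V(\beta))-\log(1+V'(\beta))$. The derivatives in $\lambda$ of the expressions in (\ref{eq:Lambda}) are
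\begin{equation}\label{eq:slopes}
2\int_\lambda^{2\lambda}\Lambda_K''\qquad\text{and}\qquad\int_{-\lambda}^{\lambda}\Lambda_K''.
\end{equation}
They are positive because $H$ is not constant on $K$. As $\beta^*$ decreases in $\beta$, the function $\Delta$ is strictly increasing. By Proposition~\ref{prop:bounds}, it is negative for small $\beta$ and positive for large $\beta$. So it has exactly one zero. By (\ref{eq:ratios}) and Lemma~\ref{lem:tau}, for large $L$,
\[
\Delta_{\rm U}(\bc)=-\log\tau(2\bc)\in[-e^{-c_1L},0),\qquad
\Delta_{\rm OT}(\bc)=\log\frac{q^3}{\tau(-\bc)}\in[\log q,\,3\log q].
\]

It remains to show that $d\Delta/d\beta=\Theta(N)$ on $[\bc/2,2\bc]$. The upper bound holds because $|\Lambda_K'|\le4N$ and $d\beta^*/d\beta$ is bounded on this interval. For the lower bound, by (\ref{eq:slopes}), it suffices to show that $\Lambda_C''(\lambda)$ is at least a constant times $N$ for $0\le\lambda\le4\bc$.

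Now $\Lambda_C''(\lambda)$ is the variance of $H$ in the spin model at inverse temperature $\lambda$. Given all other spins, a spin takes each value with probability at least $\eta:=e^{-32\bc}/q$. Colour the torus as a chessboard and condition on the white spins. Then $H$ is a sum of $N/2$ independent terms, one for each black site. With probability at least $\eta^4$, the four neighbours of a given black site are all $0$. Its term then takes the values $4$ and $-4$, each with probability at least $\eta$, and has variance at least $64\eta^2$. Hence $\Lambda_C''(\lambda)\ge32\eta^6N$.
\end{proof}

By (\ref{eq:reflect}), the dual growth rate at $\beta$ equals the primal growth rate at $\beta^*$. For $q=2$, the latter is given by Onsager's solution, so this closes the gap between the bounds for dual uniform sampling in \cite{Mol,MG}.

\section{Concluding Remarks: Beyond Ferromagnetic Models}\label{sec:conclude}

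For ferromagnetic models, we have shown that the primal and dual uniform estimators have opposite trends and obey an optimal trade-off. The duality between uniformity and concentration was suggested in \cite{AM} for all doubly non-negative models. Lemma~\ref{lem:corr} is not available for this class, and we use the following identity instead.

\begin{lemma}\label{lem:mass}
For a doubly non-negative model, $p'(y_I=0)=\Ex[f_I]\,\Ex[f_{\bar I}]/\Ex[f]$.
\end{lemma}
\begin{proof}
For each $e\in I$, replace $\kappa_e$ by its mean $\widehat\kappa_e(0)/q$. Since $I$ is free, this replaces $f_I$ by the constant $\Ex[f_I]$. It also replaces $\widehat f(y)$ by $\widehat f(y)[y_I=0]$. Apply (\ref{eq:poisson}) with $s=0$ to the new and the original models, and divide.
\end{proof}

The transform of $\widehat f$ is $q^{|\A|}f$, and the coordinates in $I$ are independent and uniform on both $C$ and $C^\perp$. Hence the lemma and the arguments below remain valid with the two NFGs interchanged.

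\begin{proposition}\label{prop:dnn}
Every doubly non-negative model satisfies
\begin{equation}\label{eq:conc}
p'(y_I=0)\ge\frac1{1+\min\{\VU,\VOT\}},\qquad p(x_I=0)\ge\frac1{1+\min\{\VU',\VOT'\}},
\end{equation}
and
\begin{equation}\label{eq:23}
(1+\VU)(1+\VU')\ge q^{2d/3}.
\end{equation}
The factor $2/3$ cannot be replaced by any larger constant.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:mass} and the Cauchy--Schwarz inequality give $p'(y_I=0)\ge\Ex[\sqrt w]^2$. By H\"older's inequality, $1=\Ex[w]^3\le\Ex[\sqrt w]^2\,\Ex[w^2]$. By Jensen's inequality, $1\le\Ex[\sqrt w]^2\,\Ex[1/w]$. This proves (\ref{eq:conc}).

The event $y_I=0$ contains a fraction $q^{-d}$ of $C^\perp$. So, by Cauchy--Schwarz,
\[
1+\VU'\ge q^d\,p'(y_I=0)^2\ge\frac{q^d}{(1+\VU)^2}.
\]
Multiplying this by the same inequality with the NFGs interchanged gives (\ref{eq:23}).

For optimality, take two vertices joined by two parallel edges, so that $d=1$. Let $\X=\Z_m^2$ with $m$ prime, and let $k:=\lfloor m^{1/3}\rfloor$. On both edges, let $\kappa$ be the sum of the indicators of $k$ distinct lines through the origin. Then $\widehat\kappa/m$ is the corresponding sum for the $k$ orthogonal lines. Each of these two functions equals $k$ at the origin, $1$ at $k(m-1)$ points, and $0$ elsewhere. As $p\propto\kappa^2$ and $p'\propto\widehat\kappa^2$,
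\[
1+\VU=1+\VU'=\frac{m^2\big(k^4+k(m-1)\big)}{\big(k^2+k(m-1)\big)^2}\le\frac{2m}k\le4q^{1/3}.
\]
The product is thus at most $16q^{2/3}$, with $q=m^2$ arbitrarily large. A path of $d$ such double edges gives a product at most $(16q^{2/3})^d$, for any $d$.
\end{proof}

Inequality (\ref{eq:conc}) is the statement anticipated in \cite{AM}. On the torus, if either estimator has variance at most $\epsilon$ on one NFG, then the other NFG puts mass at least $1-\epsilon$ on a set of at most $q^2$ valid configurations. The example shows that Proposition~\ref{prop:main} is false without the ferromagnetic assumption. This is not caused by the zeros of $\kappa$, since adding a small multiple of $1+[a=0]$ makes $\kappa$ and $\widehat\kappa$ positive, and changes $\VU$ and $\VU'$ by arbitrarily little.

A large variance does not in itself imply that many samples are needed \cite{CD}. Our last result therefore bounds the number of samples directly. Say that an estimator \emph{succeeds} if it is within a factor $2$ of its target with probability at least $1/2$. Define
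\[
\psi(\alpha):=\frac{\sqrt\alpha+\sqrt{(q-1)(q-\alpha)}}q,\qquad \rho_q:=\frac1{\psi(\sqrt q)} .
\]
On $[0,q]$, the function $\psi$ is strictly concave with maximum $\psi(1)=1$. Hence $\rho_q>1$.

\begin{proposition}\label{prop:samples}
For a doubly non-negative model, suppose that one of the two estimators succeeds on $\G$ with $M$ samples, and one of them succeeds on $\G'$ with $M'$ samples. The samples need only have the prescribed marginal distributions. Then $MM'\ge\rho_q^{\,d}/32$. In addition, every such model satisfies $(1+\VOT)(1+\VOT')\ge\rho_q^{\,2d}$.
\end{proposition}
\begin{proof}
For a function $\kappa\geq 0$ on $\X$ with mean $\bar\kappa>0$, put $B(\kappa):=\frac1q\sum_a\sqrt{\kappa(a)/\bar\kappa}$ and $\alpha(\kappa):=\kappa(0)/\bar\kappa$. Cauchy--Schwarz on the terms $a\ne0$ gives $B(\kappa)\le\psi(\alpha(\kappa))\le1$. Since $\alpha(\kappa_e)\alpha(\widehat\kappa_e)=q$, one of these two factors is at least $\sqrt q$. Therefore $B(\kappa_e)B(\widehat\kappa_e)\le1/\rho_q$.

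Let $W:=\Ex[w^{1/3}]$, and let $W'$ be its dual counterpart. Lemma~\ref{lem:mass} implies $\Ex[f]\ge\Ex[f_I]\,\Ex[f_{\bar I}]$. By H\"older's inequality and the freeness of $I$,
\[
W\le\Ex\Big[\Big(\frac{f_I}{\Ex f_I}\Big)^{1/3}\Big(\frac{f_{\bar I}}{\Ex f_{\bar I}}\Big)^{1/3}\Big]
\le\Ex\Big[\Big(\frac{f_I}{\Ex f_I}\Big)^{1/2}\Big]^{2/3}=\prod_{e\in I}B(\kappa_e)^{2/3}.
\]
Together with the dual bound, this gives $WW'\le\rho_q^{-2d/3}$. Jensen's inequality gives $1+\VOT\ge W^{-3}$, and likewise for the dual, which proves the last statement.

Finally, $Z^{\rm U}/Z_\G$ is the average of the $w(Y_i)$, and $Z_\G/Z^{\rm OT}$ is the average of the $1/w(Y_i)$. By subadditivity of fractional powers, $(Z^{\rm U}/Z_\G)^{1/3}$ has mean at most $M^{2/3}W$, and $(Z_\G/Z^{\rm OT})^{2/3}$ has mean at most $M^{1/3}W$. By Markov's inequality, success of either estimator requires $(2M)^{2/3}W\ge1/2$. Similarly, $(2M')^{2/3}W'\ge1/2$. Multiplying the two gives $MM'\ge\rho_q^{\,d}/32$.
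\end{proof}

Since independence is not required, the bound on $MM'$ also covers samples from a stationary Gibbs sampler. We do not claim that $\rho_q$ is optimal. We have also not determined whether $\VOT'$ decreases in $\beta$ for every ferromagnetic model, as it does for the Potts model of Section~\ref{sec:potts}. Other methods, such as annealing or the spanning-tree importance sampler of \cite{MG}, are outside the scope of these bounds.

\end{document}
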